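# Bounds on Individual Treatment Effects Without Learning the Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment decisions often call for bounds on the effect that hold for most individuals. The usual way to obtain them is to bound each potential outcome and subtract. We show that this can take quadratically more data than necessary, and we determine how much data is needed. Let the outcomes vary arbitrarily across $K$ strata, and let the bounds on the effect come from a class of pseudo-dimension $v$. The goal is a false coverage rate of at most $\alpha$, with bounds as tight as any whose worst-case rate is $\nu<\alpha$. Subtracting valid outcome bounds requires $\Omega(K)$ samples. When $\nu$ is a small multiple of $\alpha^2$, we prove that about $\sqrt{Kv}/\alpha$ samples are necessary and sufficient. Coverage needs no model for the outcomes, their joint law or the propensity score. For general $\nu$, in randomized trials with equally likely strata, the sample complexity grows as $K^{1-1/k}$ for an integer $k$ that we characterize, except at countably many transition points. The first transition is exactly at $\nu=\alpha^2/2$, and $k$ has order $1+\sqrt\nu/(\alpha-\nu)$ up to logarithms.

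## 1 Introduction

A physician considering an anticoagulant may wish to know that it raises the International Normalized Ratio (INR) by between 0.8 and 1.2 in 95% of patients. This statement is simple. The INR itself is not, since it depends on genotype, diet, other medication and their interactions. Thirty binary features already define a billion kinds of patient, and almost every new patient is of a kind never seen before. An estimate of the average effect does not settle the question, because a good average is compatible with harm to many individuals.

Makar et al. (2020) proposed learning simple functions that bound the potential outcomes, and they bound the individual treatment effect (ITE) by subtracting two such functions. Their generalization bounds suggest a trade-off between the confidence with which bounds hold and the complexity of learning them. However, a simple bound on a complex outcome is loose, and the difference of two loose bounds is loose even when the effect is constant. This raises a question: how much of the complexity of the outcomes must we pay for to get tight, simple bounds on the effect?

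We show that its square root can be enough. Suppose that two similar patients both have an effect below $\tau$. Then one of the two ways of treating exactly one of them yields an observed difference below $\tau$. A bound that fails for a fraction $\alpha$ of patients is therefore contradicted by a fraction of order $\alpha^2$ of similar pairs. Such pairs appear long before the outcomes can be predicted. Larger groups of similar patients are rarer but more informative, and this is the source of the trade-off.

Our contributions are as follows. (i) We prove that the difference of two heavily overfitted outcome bounds is a reliable bound on the ITE. Its sample complexity is essentially the geometric mean of the complexities of the outcomes and of the bounds, and this is optimal. (ii) We characterize the trade-off between confidence and sample complexity, with matching powers of $K$ in the upper and lower bounds. (iii) For $s$-Hölder outcomes in $d$ dimensions, with $s\le1$ and little noise, we show that the optimal width of a distribution-free ITE interval is $n^{-2s/d}$. Subtracting outcome bounds cannot beat $n^{-s/d}$.

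## 2 Related work

Distribution-free ITE intervals were given by Kivaranovic et al. (2020) and Lei and Candès (2021), and under hidden confounding by Jin et al. (2023). Like Makar et al. (2020), they start from intervals for the potential outcomes. Zhang and Richardson (2025) study which intervals are valid given the marginal laws, Bodik et al. (2025) add cross-world assumptions, and Tao et al. (2026) prove impossibility results. We assume a known overlap constant and ask how many samples tight intervals require.

The sharp limits on the distribution of effects are due to Makarov (1982); see also Fan and Park (2010) and Kallus (2022). Ji et al. (2023) obtain covariate-assisted bounds that are valid under any outcome model and tight when that model is accurate. Our bounds are tight at sample sizes where no accurate model can be learned. Randomization inference for effect quantiles (Caughey et al., 2023; Su and Li, 2024; Du and Li, 2026) also uses ranks, but concerns the units in the experiment.

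The closest rates are those of Gao and Han (2020). They estimate the conditional *average* effect from the best-matched pairs, and the scale $n^{-2/d}$ already appears in their minimax rate. Close pairs were used earlier by Robins et al. (2008). These guarantees rely on a smoothness model. Our target is the unobservable individual effect, and coverage holds whether or not the outcomes are smooth.

It is well known that testing can be cheaper than learning (Fischer et al., 2002; Paninski, 2008; Kong and Valiant, 2018; Lee and Barber, 2021). We borrow moment matching and polynomial approximation from Lepski et al. (1999), Tian et al. (2017) and Jiao et al. (2018). Real-valued outcomes require us to approximate a functional of two arbitrary distributions. For this we combine band-limited smoothing (Diakonikolas et al., 2010) with the binary tree of Dwork et al. (2010) and Chan et al. (2011). Our reduction to ranks is a Ramsey argument of the kind used by Moran et al. (1985) and Gravin et al. (2023).

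## 3 Background

We observe $n$ independent copies of $(X,T,Y)$, with features $X\in\mathcal X$, treatment $T\in\{0,1\}$ and real potential outcomes $Y(0),Y(1)$.

**Assumption 1.** For a known $\epsilon\in(0,\frac12]$:

1. Consistency: $Y=Y(T)$.
2. Overlap: $\epsilon\le\Pr[T=1\mid X,Y(0),Y(1)]\le1-\epsilon$.

This permits hidden confounding. We call the case $\epsilon=\frac12$ a *randomized trial*.

We focus on lower bounds $f$ on the ITE, since upper bounds follow by negating the outcomes. The false coverage rate of $f$ is
$$\mathrm{FCR}(f)=\Pr[Y(1)-Y(0)<f(X)].$$
Candidate bounds lie in a class $\mathcal F$ of pseudo-dimension at most $v\ge1$, meaning that the sets $\{(x,z):z<f(x)\}$ have VC dimension at most $v$. The decision maker supplies a loss $\ell(f)$ that measures looseness.

A given map $g:\mathcal X\to[K]$ divides the population into strata with probabilities $p_1,\dots,p_K$. Outcomes in different strata need not be related in any way.

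**Definition 1.** The *Makarov rate* of $f$ is
$$M(f)=\min_{m\in[-\infty,\infty]^K}\ \Pr[Y(1)<m_{g(X)}+f(X)]+\Pr[Y(0)>m_{g(X)}].$$

A union bound gives $\mathrm{FCR}(f)\le M(f)$. This is the guarantee obtained by subtracting the best stratum-specific outcome bounds, with unlimited data. When $X$ is the stratum itself, it is the best guarantee that the marginal laws allow (Makarov, 1982).

**Definition 2.** The number of training violations of $f$ with offsets $m$ is
$$D(f,m)=\#\{i:T_i=1,\ Y_i<m_{g(X_i)}+f(X_i)\}+\#\{i:T_i=0,\ Y_i>m_{g(X_i)}\},$$
and $D(f)=\min_mD(f,m)$.

**Definition 3.** A learner may be randomized and may return any function $\hat f$, including $-\infty$.

- It is *reliable* if, in every randomized trial, $\mathrm{FCR}(\hat f)\le\alpha$ with probability at least $0.9$.
- It is *informative* if, in every randomized trial with $p_j\equiv1/K$ and for each $f^*\in\mathcal F$ with $M(f^*)\le\nu$, we have $\ell(\hat f)\le\ell(f^*)$ with probability at least $0.9$.

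We write $n^*(K,v,\alpha,\nu)$ for the least sample size at which such a learner exists for every choice of $\mathcal X,g,\mathcal F,\ell$.

Below, $c$ and $C$ are positive absolute constants. We make the usual conventions that suprema over $\mathcal F$ are measurable and that minima of $\ell$ are attained.

## 4 Generalization of bounds on individual effects

All proofs are in the supplement.

### 4.1 Generalization of overfitted estimators

We begin with the regime in which there are at least as many free offsets as observations.

**Theorem 1.** *Let Assumption 1 hold, let $\alpha,\delta\in(0,1)$, and suppose that*
$$K\ \ge\ n\ \ge\ \frac C\alpha\sqrt{\frac K\epsilon\Big(v\log\frac2{\epsilon\alpha}+\log\frac2\delta\Big)}.\tag{1}$$
*Set $\beta=\epsilon\alpha^2n^2/(96K)$.*

*(a) With probability at least $1-\delta$, every $f\in\mathcal F$ with $D(f)\le\beta$ has $\mathrm{FCR}(f)\le\alpha$.*

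*(b) If $\max_jp_j\le\Lambda/K$ and $M(f^*)\le\epsilon\alpha^2/(3000\Lambda)$, then $D(f^*)\le\beta$ with probability at least $1-\delta$.*

**Remarks.**

1. The two outcome bounds $m_{g(x)}+f(x)$ and $m_{g(x)}$ need not generalize at all. With balanced strata and $n=o(K)$, almost every new patient falls in a stratum with no data. Their difference is nevertheless reliable.
2. Part (a) assumes only overlap. Balance is used only for tightness, and is unnecessary when $M(f^*)=0$.

Next we show that the dependence on $K$, $v$ and $\alpha$ is optimal up to the logarithm, and that the standard approach cannot attain it. An *additive certificate* for $\hat f$ is a pair of functions satisfying
$$\varphi_0(x,y_0)+\varphi_1(x,y_1)\ge\mathbf 1\{y_1-y_0<\hat f(x)\}\quad\text{for all }x,y_0,y_1.$$
Its *value* is $\mathbb E[\varphi_0(X,Y(0))+\varphi_1(X,Y(1))]$. When $\hat f$ is a difference of outcome bounds, their violation indicators form such a certificate. The dual variables of Ji et al. (2023) are also of this form.

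**Theorem 2.** *Let $\alpha\le1/80$, let $v$ divide $K$, and let $\mathcal X=[K]$ with $g$ the identity. Let $\ell(f)$ be the fraction of strata on which $f<0$. There is a class of pseudo-dimension $v$ for which the following hold, even if $\nu=0$ and informativeness is relaxed to $\ell(\hat f)\le\ell(f^*)+0.1$.*

*(a) Every reliable, informative learner needs $n\ge c\sqrt{Kv}/\alpha$.*

*(b) Every informative learner that returns an additive certificate, of value at most $\alpha$ with probability at least $0.9$, needs $n\ge K/2$.*

### 4.2 The trade-off between confidence and complexity

Theorem 1 competes with bounds whose Makarov rate is of order $\alpha^2$. We now allow any $\nu<\alpha$.

A *type* $P$ is a pair of laws for real random variables $A$ and $B$. For a given $f$, a stratum has the type given by the laws of $A=Y(1)-f(X)$ and $B=Y(0)$ within it. Put
$$M(P)=\min_{m\in[-\infty,\infty]}\Pr[A<m]+\Pr[B>m],$$
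so that $M(f)$ is the $p$-weighted average of $M(P)$ over the strata.

A *unit* drawn from $P$ shows a fair coin $T$, together with $A$ if $T=1$ and $B$ if $T=0$. Sort $k$ independent units by the value shown, with controls first among ties. Their treatments then spell a *word* in $\{0,1\}^k$. Let $\mathsf w_k(P)$ be its law.

**Definition 4.** Let $\mathcal C_k$ be the closed convex hull of all points $(\mathsf w_k(P),M(P))\in\mathbb R^{2^k+1}$. Define
$$\alpha_k(\nu)=\max\{\mu_1:\ (w,\mu_0),(w,\mu_1)\in\mathcal C_k\text{ for some }w\text{ and some }\mu_0\le\nu\}.$$

In words, this is the largest Makarov rate a population can have while resembling, in groups of $k$, a population with rate at most $\nu$. The function $\alpha_k$ is concave, hence continuous on $(0,1)$. We have $\alpha_1=1$. Also $\alpha_{k+1}\le\alpha_k$, because deleting a random letter turns $\mathsf w_{k+1}$ into $\mathsf w_k$.

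**Theorem 3.** *Let $0<\nu<\alpha<1$ and $k\ge1$. There is $C'=C'(\alpha,\nu,k)$ such that for all $K\ge C'v$:*

*(a) If $\alpha>\alpha_k(\nu)$, then $n^*\le C'K^{1-1/k}v^{1/k}$.*

*(b) If $\alpha<\alpha_k(\nu)$, then $n^*\ge\frac12K^{1-1/(k+1)}$.*

*In particular, for fixed $v$,*
$$\alpha_k(\nu)<\alpha<\alpha_{k-1}(\nu)\quad\Longrightarrow\quad n^*=\Theta(K^{1-1/k}).\tag{2}$$

**Theorem 4.** *Let $0<\nu\le\frac12$. Then $\alpha_2(\nu)=\sqrt{2\nu}$, and for all $k\ge2$,*
$$c\,\frac{\sqrt\nu}k\ \le\ \alpha_k(\nu)-\nu\ \le\ C\,\frac{\sqrt\nu}k\log^4k.$$
*The logarithm can be dropped when $k\sqrt\nu\le1$.*

**Remarks.**

1. For $\nu\le\frac12$ we have $\alpha_k(\nu)\downarrow\nu$, so (2) covers all but countably many $\alpha\in(\nu,1)$. With $\kappa=1+\sqrt\nu/(\alpha-\nu)$, the integer in (2) satisfies $c\kappa\le k\le C\kappa\log^4(2\kappa)$.
2. Order $\sqrt K$ samples suffice if $\nu<\alpha^2/2$. At least order $K^{2/3}$ are needed if $\nu>\alpha^2/2$.
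3. Any fixed slack $\alpha-\nu>0$ saves a power of $K$. One can come arbitrarily close to the sharp Makarov guarantee while observing a vanishing fraction of the strata.
4. Equal probabilities can be replaced by arbitrary known ones. Split the strata at random into pieces of mass $1/\lceil K/\eta\rceil$, and pool the remainders into further pieces of that mass. This raises $M(f)$ by at most $\eta$, so part (a) applies by continuity of $\alpha_k$.

## 5 Learning reliable, informative bounds on effects

### 5.1 Learning from pairs

The first algorithm adds one free offset per stratum and counts violations:
$$\underset{f\in\mathcal F,\ m}{\text{minimize}}\quad\ell(f)\qquad\text{subject to}\quad D(f,m)\le\beta.\tag{3}$$
It discards $m$ and returns $f$, or $-\infty$ if the problem is infeasible. No propensity score is estimated. By Theorem 1, with probability at least $1-2\delta$ the output has false coverage rate at most $\alpha$ and loss at most that of any fixed $f^*\in\mathcal F$ as in part (b). For intervals, we impose one such constraint per endpoint at level $\alpha/2$ and minimize any loss of the pair.

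### 5.2 Learning from larger groups

Suppose that $\alpha_k(\nu)<\alpha'<\alpha$. The sets
$$\{w:(w,\mu)\in\mathcal C_k\text{ for some }\mu\le\nu\}\quad\text{and}\quad\{w:(w,\mu)\in\mathcal C_k\text{ for some }\mu\ge\alpha'\}$$
are compact, convex and disjoint. So there are a score $S:\{0,1\}^k\to[0,1]$ and numbers $0\le s_0<s_1$ such that $S$ has mean at most $s_0$ on the first set and at least $s_1$ on the second. Put $\eta_0=\min\{\alpha-\alpha',(s_1-s_0)/(4k)\}$. For a sampling rate $x\le1$, let $\rho=K\Pr[\mathrm{Poi}(x)\ge k]$. The algorithm has three steps.

1. Test whether $(p_j)$ is uniform or more than $\eta_0$ from uniform in total variation. If the test rejects, return $-\infty$.
2. Take $\mathrm{Poi}(xK)$ units. In every stratum with at least $k$ units, score the word formed by the first $k$ of them under $f$. Let $W(f)$ be the total score.
3. Minimize $\ell(f)$ over $\mathcal F$ subject to $W(f)\le\rho(s_0+s_1)/2$. Return $-\infty$ if this is infeasible.

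## 6 Examples

### 6.1 Continuous features

Let $\mathcal X=[0,1]^d$, and let $\mathcal F$ be a $v$-dimensional linear space containing the constants. Set
$$\rho_0=\frac{C}{\epsilon\alpha^2}\Big(v\log\frac2{\epsilon\alpha}+\log\frac2\delta\Big).$$
Use a grid of $\lfloor(n^2/\rho_0)^{1/d}\rfloor^d$ equal cubes as strata, and run the two-sided version of (3) with maximum width as the loss.

**Corollary 1.** *Let $n\ge2^d\rho_0$. Under Assumption 1 alone, the interval has false coverage rate at most $\alpha$ with probability at least $1-\delta$. Suppose also that $X$ has density at most $\Lambda$ and*
$$Y(t)=\mu(X)+t\,\tau(X)+\xi_t,$$
*where $\tau\in\mathcal F$, $|\mu(x)-\mu(x')|\le L\|x-x'\|_\infty^s$ for some $s\in(0,1]$, and $\Pr[|\xi_t|>\sigma]\le c\epsilon\alpha^2/\Lambda$. Then with probability at least $1-\delta$ the width is everywhere at most*
$$4\sigma+4L(\rho_0/n^2)^{s/d}.$$
*Conversely, let $\alpha\le1/8$, $\sigma=0$, $\tau=0$, and let $X$ be uniform. For every reliable learner there is such a $\mu$ for which the expected mean width is at least $c_dLn^{-2s/d}$. For every reliable interval for $Y(0)$, the corresponding lower bound is $c_dLn^{-s/d}$.*

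The algorithm uses no knowledge of $s$, $L$, $\sigma$ or $\Lambda$.

### 6.2 Gaussian noise

Squaring the level can cost little in width. Consider a randomized trial with equally likely strata, arbitrary stratum means, average effect $\tau$ in each stratum, and $N(0,\sigma^2)$ noise in both arms. Take $\alpha=0.05$. Even with unlimited data, the best constant lower bound valid under every coupling is about $\tau-3.92\sigma$.

Now run the algorithm of Section 5.2 with $k=2$ and $S$ the indicator of the word $10$. By (6) below, its threshold can be set to accept any fixed bound with $\Pr[A<B]<\alpha^2/2$ for independent $A$ and $B$. It therefore certifies $\tau-4.28\sigma$ from $O(\sqrt K)$ samples.

## 7 Conclusion

Tight, distribution-free bounds on individual effects can be learned from polynomially fewer samples than tight bounds on either potential outcome. The size of the saving is set by how much coverage the decision maker gives up relative to the sharp limit.

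Several questions remain. Theorem 3 does not cover the transition points, its constants may be large, and its tightness guarantee needs equal or known stratum probabilities. We do not know whether the logarithm in Theorem 4 is needed. Our results concern sample size, and we do not claim that the optimization problems are tractable for large $v$.

# Supplement

## A Additional definitions and a deviation bound

The minimum defining $M(P)$ is attained, by lower semicontinuity, and $M(P)\le1$. Every coupling of $A$ and $B$ has $\Pr[A<B]\le M(P)$. For a finitely supported type, $M(P)$ is the least weight of a vertex cover of the bipartite graph $\{a<b\}$. By max-flow min-cut, some coupling then has $\Pr[A<B]=M(P)$.

Let $a(u)$ be the quantile function of $A$, and let $-b(u)$ be that of $-B$. Then $\Pr[A<a(u)]\le u$ and $\Pr[B>b(u')]\le u'$. If $a(u)\ge b(u')$, the choice $m=a(u)$ gives $M(P)\le u+u'$. Hence
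$$u+u'<M(P)\quad\Longrightarrow\quad a(u)<b(u').\tag{4}$$

The following is the usual ghost-sample bound, adapted to sparse observations.

**Lemma A1.** *Let $Z_1,Z_2,\dots$ be finitely many independent objects, each of which may be absent. Suppose the expected number present is at most $\rho$, where $\rho\ge v$. Let $S_f(Z)\in[0,1]$ vanish when $Z$ is absent, and otherwise depend on $f$ only through at most $\kappa\ge1$ comparisons $z<f(x)$ specified by $Z$. Put $W_f=\sum_jS_f(Z_j)$. For $\mu>0$ and $\eta\in(0,1)$,*
$$\Pr\big[\exists f\in\mathcal F:\ \mathbb EW_f\ge\mu,\ W_f\le(1-\eta)\mu\big]\le2(e^4\kappa\rho/v)^v\,e^{-\eta^2\mu/64}.$$

*Proof.* We may assume $\eta^2\mu\ge8$, since otherwise the right side exceeds 1. Take an independent copy $(Z'_j)$. Since $\operatorname{Var}W'_f\le\mathbb EW'_f$, Chebyshev's inequality gives $W_f'\ge(1-\eta/2)\mu$ with probability at least $\frac12$ whenever $\mathbb EW_f\ge\mu$. If also $W_f\le(1-\eta)\mu$, then $W_f\le(1-\eta/2)W'_f$. So the probability in the lemma is at most twice the probability that some $f$ satisfies
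$$s_f:=W_f+W'_f\ge\mu/2\quad\text{and}\quad W'_f-W_f\ge\eta s_f/4.$$

Swap each $Z_j$ with $Z'_j$ independently with probability $\frac12$. This preserves the joint law and $s_f$. Since $\sum_j(S_f(Z_j')-S_f(Z_j))^2\le s_f$, Hoeffding's inequality bounds the conditional probability for a fixed $f$ by $e^{-\eta^2s_f/32}\le e^{-\eta^2\mu/64}$.

Let $N$ be the number of objects present in the two samples, and put $t=v/(\kappa\rho)$. By Sauer's lemma, $\mathcal F$ has at most $\sum_{i\le v}\binom{\kappa N}i\le t^{-v}(1+t)^{\kappa N}$ behaviors on them. As $\kappa t\le1$,
$$\mathbb E(1+t)^{\kappa N}\le\exp\big(2\rho(e^{\kappa t}-1)\big)\le e^{4v}.$$
A union bound finishes the proof. ∎

## B Proof of Theorem 1

Write $A=Y(1)-f(X)$ and $B=Y(0)$. Call two units *inverted* if one is treated, the other is not, and the treated unit's $A$ is below the control's $B$. An inverted pair within a stratum forces a training violation, whatever the offset.

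**Lemma A2.** *Two independent units from a stratum with $\Pr[A<B]=r$ are inverted with probability at least $\epsilon r^2/4$.*

*Proof.* Let $e=\Pr[T=1\mid X,Y(0),Y(1)]$. Split the event $\{A<B\}$ according to whether $e\le\frac12$. With probability at least $r^2/2$, both units lie in the same one of these two parts. Label them so that $A_1\le A_2$. Then $A_1\le A_2<B_2$, so they are inverted if unit 1 is treated and unit 2 is not. In either part, this has conditional probability $e_1(1-e_2)\ge\epsilon/2$. ∎

The count $D(f)$ cannot decrease when units are added, and $n$ is a median of $\mathrm{Poi}(n)$. So each failure probability in the theorem is at most twice its value for a sample of size $\mathrm{Poi}(n)$. We work with such a sample, in which disjoint parts of the population are independent. Put $\rho=n^2/K$.

**Part (a).** For the analysis only, split stratum $j$ into $\lceil Kp_j\rceil$ equally likely cells using independent random labels. This gives at most $2K$ cells, with masses $q_i\le1/K\le1/n$. Let $Z_i$ be the first two units of cell $i$, and let it be absent if the cell has fewer than two. It is present with probability between $(nq_i)^2/6$ and $(nq_i)^2/2$. The expected number present is thus at most $\rho$.

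Let $W_f$ count the inverted $Z_i$. These pairs are disjoint, so $W_f\le D(f)$. Let $r_i$ be the false coverage rate of $f$ in cell $i$. Lemma A2 and Cauchy–Schwarz give
$$\mathbb EW_f\ge\frac{\epsilon n^2}{24}\sum_iq_i^2r_i^2\ge\frac{\epsilon n^2}{48K}\,\mathrm{FCR}(f)^2.$$
So $\mathrm{FCR}(f)>\alpha$ implies $\mathbb EW_f\ge2\beta$. Apply Lemma A1 with $\kappa=1$, $\mu=2\beta$ and $\eta=\frac12$. The failure probability is at most $4(e^4\rho/v)^ve^{-c\epsilon\alpha^2\rho}$, which is at most $\delta$ under (1).

**Part (b).** Fix offsets attaining $M(f^*)$. In stratum $j$, let $V_j\sim\mathrm{Poi}(x_j)$ count their violations and let $N_j\sim\mathrm{Poi}(y_j)$ count all units. Then $x_j\le y_j\le n\Lambda/K$ and $\sum_jx_j\le nM(f^*)$. A stratum with one unit can be fitted without a violation, so
$$D(f^*)\le\sum_jV_j\mathbf 1\{N_j\ge2\}.$$

Let $E_j=\mathbb E\exp(V_j\mathbf 1\{N_j\ge2\})$. If $y_j\ge1$, then $\log E_j\le(e-1)x_j\le2x_jy_j$. If $y_j<1$, then
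$$E_j-1\le e\,x_jy_j+\sum_{i\ge2}\frac{(ex_j)^i}{i!}\le15x_jy_j.$$
Therefore $\log\mathbb Ee^{D(f^*)}\le15\rho\Lambda M(f^*)\le\beta/2$. By Markov's inequality, the failure probability is at most $2e^{-\beta/2}\le\delta$. ∎

## C Proof of Theorem 2

Divide $[K]$ into $v$ equal groups. Let $\mathcal F$ consist of the $\{-1,0\}$-valued functions that are constant on each group. Let $X$ be uniform.

**Part (a).** Put $\gamma=40\alpha\le\frac12$. Make each group *harmed* or *safe* by an independent fair coin.

- In every stratum of a harmed group, $(Y(0),Y(1))$ is $(1,0)$ with probability $\gamma$ and $(0,1)$ otherwise.
- Each stratum of a safe group independently takes one of two forms, with equal probability. Either $Y(0)=0$ and $Y(1)\sim\mathrm{Ber}(1-2\gamma)$, or $Y(1)=1$ and $Y(0)\sim\mathrm{Ber}(2\gamma)$.

The function $f^*$ that is $0$ on safe groups and $-1$ on harmed groups has $M(f^*)=0$.

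Draw $\mathrm{Poi}(10n)$ units and give the learner the first $n$. There are too few with probability below $0.01$. Put $\lambda=10n/K$. In a harmed stratum, the counts of the four values of $(T,Y)$ are independent Poisson variables. Two have mean $\lambda\gamma/2$ and two have mean $\lambda(1-\gamma)/2$. The two safe forms shift each mean by $\lambda\gamma/2$, in opposite directions.

Relative to a Poisson law with mean $r$, the likelihood ratios for means $r+\Delta$ and $r+\Delta'$ have inner product $e^{\Delta\Delta'/r}$. So the divergence of a safe stratum from a harmed one satisfies
$$1+\chi^2=\cosh\frac{\lambda\gamma}{1-\gamma}\le e^{2\lambda^2\gamma^2}.$$
For a whole group, $1+\chi^2\le\exp(200n^2\gamma^2/(Kv))$. If $n<c\sqrt{Kv}/\alpha$, the two laws of a group's data are within $0.01$ in total variation. The other groups are independent of it.

Let $U_s$ and $U_h$ be the fractions of all strata that have $\hat f\ge0$ and are safe or harmed, respectively. The total variation bound gives $\mathbb EU_s\le\mathbb EU_h+0.005$. Since $\mathrm{FCR}(\hat f)\ge\gamma U_h$, reliability gives $\mathbb EU_h\le\frac1{40}+0.11$. So $\mathbb E(U_s+U_h)\le0.275$. Informativeness requires $\mathbb E(U_s+U_h)\ge0.5-0.1-0.11=0.29$, a contradiction.

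**Part (b).** Let $Y(0)=Y(1)=\omega_X$, for independent fair bits $\omega_1,\dots,\omega_K$. Then $M(0)=0$, so the expected fraction of strata with $\hat f\ge0$ is at least $0.81$.

Put $z_x(y)=\varphi_0(x,y)+\varphi_1(x,y)\ge0$. If $\hat f(x)\ge0$, adding the certificate inequalities at $(y_0,y_1)=(1,0)$ and $(0,1)$ gives $z_x(0)+z_x(1)\ge1$. Given the data, the bit of an unsampled stratum is still fair. So the expected fraction of strata with $z_x(\omega_x)\ge\frac12$ is at least $(0.81-n/K)/2$.

This fraction is at most twice the value of the certificate, so its expectation is at most $2\alpha+0.1\le0.125$. Hence $n\ge0.56K$. ∎

## D Proof of Theorem 3

### D.1 The upper bound

Since $\alpha_1=1$, we have $k\ge2$. We use the following result (Paninski, 2008). For fixed $\eta_0$, $O(\sqrt K)$ samples suffice to distinguish the uniform law on $[K]$ from all laws more than $\eta_0$ away in total variation, with error probability at most $0.01$.

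Run the algorithm of Section 5.2 with $x=(e\,k!\,C_1v/K)^{1/k}$, where $C_1=C_1(\alpha,\nu,k)$ is large. For $K\ge C'v$ we have $x\le1$ and $\rho\ge Kx^k/(e\,k!)=C_1v$. Reserve $\lceil2xK\rceil$ units for step 2, and return $-\infty$ if they do not suffice. This has probability below $0.01$. The total sample size is $O(K^{1-1/k}v^{1/k})$.

*Informativeness.* With uniform strata and $M(f^*)\le\nu$, we have $\operatorname{Var}W(f^*)\le\mathbb EW(f^*)\le\rho s_0$. By Chebyshev's inequality, $f^*$ is feasible with probability at least $0.99$ when $C_1$ is large.

*Reliability.* By step 1, we may assume that $(p_j)$ is within $\eta_0$ of uniform. Let $\pi_j=\Pr[\mathrm{Poi}(xKp_j)\ge k]$ and $\pi=\rho/K$. For the analysis, discard scored strata independently so that stratum $j$ is scored with probability $\min(\pi_j,\pi)$. The resulting total satisfies $\tilde W(f)\le W(f)$.

If $Kp_j\le1$, Poisson thinning gives $\pi_j\ge(Kp_j)^k\pi\ge\pi(1-k(1-Kp_j))$. Hence $\sum_j(\pi-\pi_j)_+\le k\eta_0\rho$.

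If $\mathrm{FCR}(f)>\alpha$, the unweighted average of $M(P)$ over the strata is at least $\alpha-\eta_0\ge\alpha'$. Therefore
$$\mathbb E\tilde W(f)\ge\rho(s_1-k\eta_0)\ge\rho(s_0+3s_1)/4.$$
This exceeds the threshold in step 3 by a fixed factor. A word is determined by the comparisons $Y_i-Y_{i'}<f(X_i)$ between its treated units $i$ and its controls $i'$. By Lemma A1 with $\kappa=k^2$, some such $f$ is feasible with probability at most $2(e^4k^2\rho/v)^ve^{-c_1\rho}$, where $c_1=c_1(\alpha,\nu,k)>0$. This is below $0.01$ when $C_1$ is large. ∎

### D.2 The lower bound

We first show that the numerical values of the outcomes can be hidden, leaving only the word.

**Lemma A3.** *For all $L\ge k$ and $\eta>0$, there is a finitely supported random increasing map $h:[L]\to\mathbb N$ such that, for every $k$-set $I\subseteq[L]$, the laws of $h(I)$ and $h([k])$ are within $\eta$ in total variation.*

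*Proof.* Associate with each increasing $h$ the vector $(\delta_{h(I)}-\delta_{h([k])})_I$ in $\ell^1$. It suffices to find a convex combination of these vectors with norm below $\eta$. If there is none, Hahn–Banach gives functions $\phi_I$ from the $k$-subsets of $\mathbb N$ to $[-1,1]$ such that
$$\sum_I\big(\phi_I(h(I))-\phi_I(h([k]))\big)\ge\eta\quad\text{for every }h.$$
Color each $k$-set by the values of all the $\phi_I$, rounded to a grid of mesh below $\eta/\binom Lk$. By Ramsey's theorem, some $L$-set has all its $k$-subsets of one color. Its increasing enumeration contradicts the display. ∎

The *$k$-unit law* of a prior $\Pi$ on types is the law obtained by drawing $P\sim\Pi$ and then $k$ independent units from $P$.

**Lemma A4.** *For all $k$, $\nu$ and $\eta>0$, there are finitely supported priors $\Pi_0,\Pi_1$ on finitely supported types, whose $k$-unit laws are within $\eta$ in total variation, such that*
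$$\mathbb E_{\Pi_0}M\le\nu+\eta,\qquad\mathbb E_{\Pi_1}M\ge\alpha_k(\nu)-\eta.$$

*Proof.* Definition 4 gives finitely supported priors that satisfy the two inequalities, and have equal word laws, up to an arbitrarily small error.

Replace each type by the empirical laws of $N$ draws of $A$ and $N$ draws of $B$. By Glivenko–Cantelli and the law of large numbers for bounded V-statistics, some realization changes $M$ and $\mathsf w_k$ arbitrarily little when $N$ is large. Next replace the $2N$ values by their ranks, with controls first among ties. This preserves the graph $\{a<b\}$, and hence $M$ and $\mathsf w_k$. Finally, apply an independent map $h$ from Lemma A3 with $L=2N$, which also preserves them.

Except with probability at most $k^2/N$, the $k$ units have distinct ranks. They are then described by their word, their set of values $h(I)$ and a uniformly random ordering. The map $h$ is independent of the word and of $I$. So replacing $h(I)$ by $h([k])$ changes the law arbitrarily little, and the resulting law depends on the prior only through its word law. ∎

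We now prove part (b). Take $\mathcal X=[K]$ with $X$ uniform, $\mathcal F=\{0\}$, and the loss of Theorem 2. By continuity, there is $\nu'<\nu$ with $\alpha_k(\nu')>\alpha$. Apply Lemma A4 at $\nu'$, with $\eta$ smaller than $0.01/K$ and than half of each of these two gaps.

In experiment $i\in\{0,1\}$, draw the $K$ types independently from $\Pi_i$, and give each a coupling that attains $M(P)$. For large $K$, Hoeffding's inequality gives $M(0)\le\nu$ in experiment 0 and $\mathrm{FCR}(0)>\alpha$ in experiment 1, each with probability at least $0.99$. A reliable, informative learner must therefore return an everywhere nonnegative $\hat f$ with probability at least $0.89$ in experiment 0 and at most $0.11$ in experiment 1.

Suppose that $n\le\frac12K^{k/(k+1)}$. Some stratum has more than $k$ units with probability at most $\binom n{k+1}K^{-k}\le\frac18$. Conditional on any other assignment of units to strata, the two experiments are within $K\eta\le0.01$ in total variation. Their overall distance is at most $0.135$, a contradiction. ∎

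## E Proof of Theorem 4

### E.1 Pairs

The law $\mathsf w_2(P)$ determines, and is an affine function of, $\theta(P)=\Pr[A<B]$ for independent $A$ and $B$. By (4), and because independence is a coupling,
$$M(P)^2/2\le\theta(P)\le M(P).\tag{5}$$
By Jensen's inequality, every prior then satisfies
$$(\mathbb EM)^2/2\le\mathbb E\theta\le\mathbb EM.\tag{6}$$
Hence $\alpha_2(\nu)\le\sqrt{2\nu}$.

For equality, put $t=\sqrt{2\nu}$. The type with $A\sim U[0,1]$ and $B\sim U[t-1,t]$ has $M=t$ and $\theta=\nu$. The mixture of the deterministic types $(A,B)=(0,1)$ and $(1,0)$, with weights $\nu$ and $1-\nu$, has $\mathbb EM=\mathbb E\theta=\nu$.

### E.2 The lower bound

Consider binary types with $x=\Pr[A=0]$ and $y=\Pr[B=1]$. Then $M=\min(x,y)$, and $\mathsf w_k$ is a polynomial of degree at most $k$ in $(x,y)$. So priors with the same moments up to degree $k$ have the same word law.

*Case $k\sqrt\nu\le\frac18$.* Put $\gamma=\sqrt\nu/k$. Polynomials of degree at most $k$ on $[0,1]$ satisfy Markov's inequality $\|p'\|_\infty\le2k^2\|p\|_\infty$. So on these polynomials the functional $p\mapsto p(\gamma)-p(0)$ has norm at most $2\min(1,k^2\gamma)$. By Hahn–Banach it is represented by a signed measure $\sigma_+-\sigma_-$, whose two parts have equal mass at most $\min(1,k^2\gamma)$. Define
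$$\begin{aligned}\omega_1&=\delta_{(\gamma,\gamma)}+\delta_{(0,0)}+\delta_\gamma\otimes\sigma_-+\delta_0\otimes\sigma_+,\\ \omega_0&=\delta_{(\gamma,0)}+\delta_{(0,\gamma)}+\delta_\gamma\otimes\sigma_++\delta_0\otimes\sigma_-.\end{aligned}$$
Their difference is $(\delta_\gamma-\delta_0)\otimes(\delta_\gamma-\delta_0-\sigma_++\sigma_-)$, so their moments agree up to degree $k$. Their common mass lies in $[2,4]$. After normalization, the mean of $M$ is at most $k^2\gamma^2/2\le\nu$ under $\omega_0$. Under $\omega_1$ it is at least $\gamma/4\ge\nu+\gamma/8$.

*Case $k\sqrt\nu>\frac18$.* Fix $x=\nu$. Let $E$ be the error of best uniform approximation of $\min(\nu,y)$ on $[0,1]$ by polynomials of degree $k$. By Hahn–Banach, there are two priors on $y$ with equal moments up to degree $k$ whose means of $M$ differ by $2E$. Mix both with the type $x=y=1$, using the weight that makes the smaller mean equal to $\nu$. This weight is at most $\nu\le\frac12$, so $\alpha_k(\nu)\ge\nu+E$.

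To bound $E$, let $G(t)=\min(\nu,\sin^2(t/2))$. It has a kink at a point $t_0\in[2\sqrt\nu,\pi/2]$, and it is $L$-Lipschitz with $L=\frac12\sin t_0\ge\sqrt{\nu/2}$. Some trigonometric polynomial $p$ of degree $k$ has $\|p-G\|_\infty\le E$. We may assume $E\le L/(2k)$, since otherwise we are done.

Taylor's formula with step $1/k$, together with Bernstein's inequality $\|p''\|_\infty\le k\|p'\|_\infty$, gives
$$\|p'\|_\infty\le L+2kE+\tfrac12\|p'\|_\infty.$$
So $\|p''\|_\infty\le4Lk$. Take $h=1/(16k)\le t_0/2$. The second difference of $G$ at $t_0$ with step $h$ has absolute value at least $Lh/2$. That of $p$ is at most $4Lkh^2=Lh/4$. Hence $4E\ge Lh/4$, that is, $E\ge L/(256k)$.

### E.3 Low-degree functionals

Say that a functional $Q(P)$ has *degree at most $k$* if it is the expectation of a fixed bounded function of $k$ units. For such $Q$, the priors of Lemma A4 satisfy
$$\mathbb E_{\Pi_1}Q-\mathbb E_{\Pi_0}Q\to0\quad\text{as }\eta\to0.\tag{7}$$
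The expectation of a bounded function of $i$ copies of $A$ and $i'$ copies of $B$, all independent, has degree at most $i+i'$. To see this, multiply the function by $2^{i+i'}$ times the indicator of the required treatments.

Let $r$ be a polynomial probability density on $[0,1]$ of degree below $q$, with distribution function $R$. Define *tilted draws* $A^r=a(U)$ and $B^r=b(U')$, where $U$ and $U'$ are independent with density $r$. Then
$$\Pr[A^r<m]=R(\Pr[A<m]),\qquad\Pr[B^r>m]=R(\Pr[B>m]).$$
The density $iu^{i-1}$ yields the maximum of $i$ copies of $A$, or the minimum of $i$ copies of $B$. The density $r$ is a fixed linear combination of these with $i\le q$. So the expectation of a bounded function of $N$ independent tilted draws has degree at most $Nq$.

For $s$ a power of two and $u=\sin^2t$, define the Fejér polynomial
$$\Phi_s(u)=\Big(\frac{\sin st}{s\sin t}\Big)^2=\prod_{1\le2^i<s}\cos^2(2^it).$$
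It has degree $s-1$ in $u$. The two formulas give
$$0\le\Phi_{2s}\le\Phi_s\le\Phi_1=1,\qquad1-\frac{s^2u}3\le\Phi_s(u)\le\frac1{s^2u}.\tag{8}$$

### E.4 An upper bound without logarithms

**Lemma A5.** *For each power of two $q$, there is a functional $Q$ of degree at most $4q$ with $\frac1{72}\min(M,q^2M^2)\le Q\le M$.*

*Proof.* For powers of two $s<q$, put $h_s=\Phi_s^2-\Phi_{2s}^2$, and put $h_q=\Phi_q^2$. These polynomials are nonnegative, have degree below $2q$, and sum to 1. Let $w_s=\int_0^1h_s$ and $r_s=h_s/w_s$. Define
$$Q=\sum_sw_s\Pr[A^{r_s}<B^{r_s}].$$
For any $m$, put $u=\Pr[A<m]$ and $u'=\Pr[B>m]$. The term indexed by $s$ is at most $\int_0^uh_s+\int_0^{u'}h_s$. Summing gives $Q\le u+u'$, so $Q\le M$.

By (4), the same term is at least $(\int_0^{M/2}h_s)^2/w_s$. Now let $s$ be the largest power of two with $s\le q$ and $s^2M\le1$. Cauchy–Schwarz over the indices from $s$ to $q$ gives
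$$Q\ge\frac{\big(\int_0^{M/2}\Phi_s^2\big)^2}{\int_0^1\Phi_s^2}\ge\frac{(M/3)^2}{2/s^2}=\frac{s^2M^2}{18}.$$
Here we used (8), which gives $\Phi_s^2\ge\frac23$ on $[0,M/2]$ and $\int_0^1\Phi_s^2\le2/s^2$. Either $s=q$ or $4s^2M>1$, and the claim follows. ∎

Thus $M\le72Q+\sqrt{72Q}/q$. For $k\ge4$, take the largest power of two with $4q\le k$. Jensen's inequality and (7) give
$$\alpha_k(\nu)\le72\nu+C\sqrt\nu/k.\tag{9}$$
Section E.1 gives the same for $k=2,3$. This proves the upper bound without logarithms when $k\sqrt\nu\le1$. It also proves the general upper bound when $k\sqrt\nu\le C_0\log^4k$, for any fixed constant $C_0$.

### E.5 Approaching the Makarov rate

**Lemma A6.** *If $k\sqrt\nu>C_0\log^4k$ for a large absolute constant $C_0$, there is a functional $Q$ of degree at most $k$ such that, for every type,*
$$|Q-(M+2\nu)|\le\zeta\,(M+2\nu),\qquad\text{where }\zeta=\frac{C\log^4k}{k\sqrt\nu}\le\frac12.$$

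Given the lemma, (7) yields $(1-\zeta)(\alpha_k(\nu)+2\nu)\le3\nu(1+\zeta)$. So $\alpha_k(\nu)-\nu\le12\zeta\nu$, which completes the proof of Theorem 4.

*Proof.* Choose powers of two $q\in[\nu^{-1/2},2\nu^{-1/2})$ and $N\in(k/(4q),k/(2q)]$, and put $\lambda=\log_2N$. Then $q,N\le k$, $\nu\ge k^{-2}$ and $N>k\sqrt\nu/8$.

*Step 1: magnify the tails.* The polynomial
$$r_0(u)=\frac{1-\Phi_q(u)}u+q^2\Phi_q(u)$$
has degree below $q$. At each $u$ it is a convex combination of $1/u$ and $q^2$, so $r_0(u)\ge1/(u+\nu)$. By (8), $r_0(u)\le2\min(1/u,q^2)$, so $Z=\int_0^1r_0\le C\log k$.

Tilt by $r=r_0/Z$. Let $\psi=R^{-1}+\nu$ on $[0,1]$, extended to $\mathbb R$ by its endpoint values. The lower bound on $r_0$ shows that $\log\psi$ is $Z$-Lipschitz. Moreover,
$$M+2\nu=\min_mH(m),\qquad H(m)=\psi(\Pr[A^r<m])+\psi(\Pr[B^r>m]).$$

*Step 2: sample the thresholds.* Let $z_1\le\dots\le z_{N-1}$ be sorted independent copies of $A^r$, and put $z_0=-\infty$ and $z_N=\infty$. Let $m^*$ minimize $H$, let $z$ be the least $z_i\ge m^*$ with $i\ge1$, and let $\Delta$ be the mass of $[m^*,z)$ under $A^r$. Then $H(z)\le e^{Z\Delta}H(m^*)$ and $\Pr[\Delta>t]\le e^{-(N-1)t}$. Since $Z\le(N-1)/2$ for large $C_0$,
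$$M+2\nu\le\mathbb E\min_{1\le i\le N}H(z_i)\le(1+CZ/N)(M+2\nu).\tag{10}$$

*Step 3: encode the masses in a tree.* Fix the thresholds. Consider the two probability vectors
$$\big(\Pr[z_{i-1}\le A^r<z_i]\big)_{i\le N}\quad\text{and}\quad\big(\Pr[z_{i-1}<B^r\le z_i]\big)_{i\le N}.$$
Let $y$ list their sums over all dyadic blocks of $[N]$. It has fewer than $4N$ coordinates, and $\|y\|_1=2(\lambda+1)$. Each of $\Pr[A^r<z_i]$ and $1-\Pr[B^r>z_i]$ is a fixed sum of at most $\lambda$ coordinates of $y$. Hence $\min_iH(z_i)=G(y)$ for a function $G$, defined on the whole space, that depends on neither the type nor the thresholds. We have $0<G\le3$, and $\log G$ is $Z\lambda$-Lipschitz in the sup norm.

*Step 4: smooth.* Put $w=\lceil4\log_2k\rceil$. Let $\xi$ have independent coordinates with density
$$\varrho(t)\propto\Big(\frac{\sin(t/2w)}{t/2w}\Big)^{2w}.$$
Comparing its integrals over $|t|>4w$ and $|t|\le2w$ gives $\Pr[|\xi_i|>4w]\le2(2\sin1)^{-2w}\le2^{1-w}$. Put $s=N/(4e(\lambda+1))$ and $\tilde G(y)=\mathbb E\,G(y+\xi/s)$. Then
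$$|\tilde G(y)-G(y)|\le\big(e^{4wZ\lambda/s}-1\big)G(y)+24N2^{-w}\le\frac{C\log^4k}N\,G(y)+24k^{-3}.\tag{11}$$

*Step 5: expand.* An integrable entire function $\phi$ of exponential type at most 1 satisfies $\|\phi'\|_1\le\|\phi\|_1$ (Bernstein's inequality; Boas, 1954, Chapter 11). The density $\varrho$ is such a function, so all its derivatives have $L^1$ norm at most 1. Every partial derivative of $\tilde G$ of order $N$ is therefore bounded by $3s^N$. Let $p$ be the Taylor polynomial of $\tilde G$ at $0$ of degree $N-1$. Then
$$|\tilde G(y)-p(y)|\le\frac{3(s\|y\|_1)^N}{N!}\le3\cdot2^{-N}\le3k^{-3}.\tag{12}$$

Let $Q$ be the expectation of $p(y)$ over the thresholds. Given the thresholds, each monomial in $y$ is the probability of an event involving at most $N-1$ further tilted draws. So $Q$ has degree at most $2Nq\le k$. Since $k^{-3}\le\nu/N$, combining (10)–(12) gives
$$|Q-(M+2\nu)|\le\frac{C\log^4k}N(M+2\nu).$$
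The lemma follows from $N>k\sqrt\nu/8$. ∎

## F Proof of Corollary 1

**Upper bound.** The grid satisfies $n\le K\le n^2/\rho_0$, and its cubes have side $h\le2(\rho_0/n^2)^{1/d}$. So Theorem 1 applies to each endpoint with parameters $\alpha/2$ and $\delta/2$. Part (a) gives coverage.

For the width, take $f^*=\tau-2\sigma-Lh^s$, and let $m_j$ be $\sigma$ plus the supremum of $\mu$ on cube $j$. A violation requires $\xi_0>\sigma$ or $\xi_1<-\sigma$, so $M(f^*)\le2c\epsilon\alpha^2/\Lambda$. By part (b), $f^*$ and the symmetric upper bound are both feasible with probability at least $1-\delta$. Their width is $4\sigma+2Lh^s$.

**Lower bounds.** Take a grid of $J^d$ cubes with side $h=1/J$. Let $\psi(x)$ be $L/2$ times the $s$-th power of the sup-norm distance from $x$ to the boundary of its cube. On a set of mass at least $\frac12$, we have $\psi\ge\frac L2(h/4d)^s$. Give the cubes independent fair signs $\omega_j$, and let
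$$Y(0)=Y(1)=\mu(X)=\omega_{g(X)}\psi(X).$$
Every such $\mu$ satisfies the Hölder condition.

For the ITE, take $J=\lceil(100n^2)^{1/d}\rceil$. Compare with the trial in which $Y(0)=-Y(1)=\omega\psi(X)$, with a fresh fair sign $\omega$ for every individual. The data have the same law unless two units share a cube, which has probability below $0.01$.

In the second trial, the effect is $\pm2\psi(X)$ with equal probability. A reliable interval must therefore, with probability at least $0.9$, have width at least $4\psi$ outside a set of mass $2\alpha\le\frac14$. The same event has probability at least $0.89$ in the first trial, so the expected mean width there is at least $c_dLh^s$.

For $Y(0)$, take $J=\lceil(100n)^{1/d}\rceil$. The sampled cubes have mass at most $0.01$. At a point $x$ of an unsampled cube, an interval narrower than $2\psi(x)$ misses with conditional probability at least $\frac12$. So the expected mass on which the interval is that narrow is at most $0.01+2(\alpha+0.1)\le0.46$. The expected mean width is again at least $c_dLh^s$.

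In both cases, some fixed choice of signs attains at least the average. ∎
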